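# Covariance of Naturalized Learning Rules from One Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomas, Dann, and Brunskill showed that a gradient-like learning rule becomes independent of its parameterization, to first order, when each gradient term is multiplied by the pseudoinverse of a suitable matrix. Their proof factors this pseudoinverse, and a later proof of a related result interprets it through an orthogonal projection. We give a proof of a few lines that needs neither step. The update directions in two parameterizations solve two linear systems, and the chain rule shows that these systems impose the same equations. The proof covers the full theorem, including redundant parameters and matrices that are neither symmetric nor positive semi-definite. It also allows the rank hypothesis to be weakened.

## 1 Introduction

Consider two ways to store the slope of a line: as a single number, $g(x,\eta)=\eta x$, or redundantly, $f(x,\theta)=(\theta_1+2\theta_2)x$. Suppose that we want to increase the prediction at $x=1$. Adding the gradient of the prediction to the parameters increases it by $1$ if we use $g$, and by $5$ if we use $f$. What is learned therefore depends on how the slope is stored.

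Thomas, Dann, and Brunskill [1] remove this dependence by *naturalization*: each gradient is multiplied by the pseudoinverse of an averaged outer product of gradients. In our example the step for $g$ is unchanged, and the step for $f$ becomes

$$v=\begin{bmatrix}1&2\\2&4\end{bmatrix}^+\begin{bmatrix}1\\2\end{bmatrix}.$$

We could compute the pseudoinverse, find that $v=[1/5,\,2/5]^\intercal$, and check that the prediction increases by $1$. However, it is enough to know that $v$ solves

$$v_1+2v_2=1\qquad\text{and}\qquad 2v_1+4v_2=2.$$

Each of these equations already says that the prediction increases by $1$.

In this paper we show that this observation proves the main theorem of [1] in general. After fixing notation, we state the theorem and compare our argument with earlier ones. We then apply the same argument when both parameterizations are redundant.

## 2 Notation and Definitions

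We work in the setting of [1]. A *parameterized function* is a map $f:\mathcal X\times\Theta\to\mathbb R^k$, with $\Theta\subseteq\mathbb R^n$, that is $C^1$ in its second argument. We write $\nabla f(x,\theta)\in\mathbb R^{n\times k}$ for its transposed Jacobian in $\theta$, and $\mathcal P$ for the set of parameterized functions. A *learning rule*, $l$, returns a parameter vector $l_i(f,\theta_0,\omega)$ at iteration $i$. Here $\theta_0$ lists the initial parameter vectors, and the outcome $\omega$ fixes all randomness.

**Definition 1** (Congruence). *A parameterized function $g:\mathcal X\times\Psi\to\mathbb R^k$, with $\Psi\subseteq\mathbb R^m$ and $m\le n$, is congruent to $f$ if $f(x,\theta)=g(x,\psi(\theta))$ for all $x$ and $\theta$, where $\psi:\Theta\to\Psi$ is a differentiable map whose $m\times n$ Jacobian has rank $m$ everywhere.*

The $i^\text{th}$ update is taken from a base point, such as the previous iterate. If the base point for $f$ is $\beta_i$, then the base point for $g$ is $\psi(\beta_i)$. Informally, a rule is first-order covariant if its two updates give the same function after linearization at these points.

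**Definition 2** (First-Order Covariance). *A learning rule, $l$, is first-order covariant with respect to $(\beta_i)_{i=1}^\infty$ and $\mathcal G\subseteq\mathcal P$ if*

$$\begin{aligned}&f(x,\beta_i)+\nabla f(x,\beta_i)^\intercal\big(l_i(f,\theta_0,\omega)-\beta_i\big)\\&\qquad=g(x,\psi(\beta_i))+\nabla g(x,\psi(\beta_i))^\intercal\big(l_i(g,\psi(\theta_0),\omega)-\psi(\beta_i)\big)\end{aligned}\tag{1}$$

*for every $f\in\mathcal P$, every $g\in\mathcal G$ congruent to $f$, and all $i$, $\theta_0$, $\omega$, and $x$.*

Two families of measures appear in a naturalized rule. One weights the gradient terms, and the other averages the outer products.

**Definition 3** (Covariant Measures). *Signed measures $\mu_i(f,\theta_0,\omega,\cdot)$ on $\mathcal X$, and probability measures $p_i(f,\theta_0,\omega,z,\cdot,\cdot)$ on $\mathcal X^2$ indexed by $z\in\mathcal X$, are covariant if they are unchanged when $(f,\theta_0)$ is replaced by $(g,\psi(\theta_0))$, for any $g$ congruent to $f$.*

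As in [1], the integrals that define a rule are assumed to exist, and a measure is understood to vanish off its support. When $k>1$, we let $\mu_i$ have one component for each output, so that the updates below are vectors. Our proofs are the same for every $k$.

The only property of the pseudoinverse that we use is the first of its defining equations, $AA^+A=A$ [2]. It gives $A^+=A^{-1}$ when $A$ is invertible. It also gives:

$$\text{if } Av=c \text{ has a solution, then } A^+c \text{ is a solution,}\tag{2}$$

because $Av=c$ implies $AA^+c=AA^+Av=Av=c$.

## 3 Why a Naturalized Learning Rule is First-Order Covariant

Naturalization extends the natural gradient of Amari [3], whose invariance has been studied several times. Martens [4] treats invertible changes of parameters, and Kerekes et al. [5, Appendix E] treat natural gradient flow when the Jacobian and the Fisher information matrix have full rank. Apart from [1], the closest work is that of van Oostrum, Müller, and Ay [6]. They use $AA^+A=A$ to show that the natural gradient of a redundant model represents an orthogonal projection of a Riemannian gradient. They then observe that reparameterization preserves the subspace onto which one projects.

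The linear algebra behind our argument is classical. The view of a generalized inverse as a solver of consistent systems is developed by Rao and Mitra [7], and natural gradients are often defined as solutions of a linear system (see, e.g., [8]). Our contribution is to prove the theorem of [1] by comparing two such systems directly.

The theorem applies to the following rules, which include stochastic gradient, accelerated gradient, and temporal-difference methods.

**Assumption 1.** *For some covariant signed measures, $\mu$, and some rule, $l'$, that is first-order covariant with respect to $(\beta_i)_{i=1}^\infty$ and the set $\mathcal G$ under consideration,*

$$l_i(f,\theta_0,\omega)=l_i'(f,\theta_0,\omega)+\int_{\mathcal X}\nabla f(z,\beta_i)\,\mu_i(f,\theta_0,\omega,dz).$$

**Theorem 1** (Thomas, Dann, and Brunskill [1, Theorem 1]). *Let $l$ satisfy Assumption 1, let $p$ be a covariant family of joint probability measures, and define*

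$$G_i^{z,\theta_0,\omega}(f,\beta_i):=\int_{\mathcal X^2}\nabla f(x,\beta_i)\nabla f(y,\beta_i)^\intercal\,p_i(f,\theta_0,\omega,z,dx,dy),$$

$$\tilde l_i(f,\theta_0,\omega):=l'_i(f,\theta_0,\omega)+\int_{\mathcal X}G_i^{z,\theta_0,\omega}(f,\beta_i)^+\,\nabla f(z,\beta_i)\,\mu_i(f,\theta_0,\omega,dz).$$

*Let $\mathcal G$ consist of those $g\in\mathcal P$ whose matrices $G_i^{z,\psi(\theta_0),\omega}(g,\psi(\beta_i))$ have full rank for all $z$ in the support of $\mu_i(f,\theta_0,\omega,\cdot)$. Then $\tilde l$ is first-order covariant with respect to $(\beta_i)_{i=1}^\infty$ and $\mathcal G$.*

**Proof.** *Given in Appendix A.* □

The statement in [1] writes the rank condition with $\theta_0$ and $\beta_i$ as the arguments for $g$. We have written their images under $\psi$, which lie in the parameter space of $g$ and are what the proof in [1] uses.

## 4 Covariance Without Full Rank

Theorem 1 allows the matrix for $f$ to be singular, but not the matrix for $g$. Our proof needs less than this. The linear system for $g$ must have a solution, and all of its solutions must change the function in the same way. To state this, fix $f$, $g$, $\psi$, $i$, $\theta_0$, and $\omega$, and abbreviate

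$$\begin{aligned}a(x)&:=\nabla f(x,\beta_i), & G_z&:=G_i^{z,\theta_0,\omega}(f,\beta_i),\\ b(x)&:=\nabla g(x,\psi(\beta_i)),\qquad & H_z&:=G_i^{z,\psi(\theta_0),\omega}(g,\psi(\beta_i)).\end{aligned}\tag{3}$$

**Theorem 2.** *Theorem 1 remains true if the requirement that $H_z$ have full rank is replaced by the requirements that* **1)** *$H_zw=b(z)$ has a solution, and* **2)** *$H_zu=0$ implies $b(x)^\intercal u=0$ for all $x\in\mathcal X$. Moreover, the integrands $G_z^+a(z)$ and $H_z^+b(z)$ may be replaced by any integrable choices of solutions to $G_zv=a(z)$ and $H_zw=b(z)$.*

**Proof.** *Given in Appendix B.* □

These are the classical conditions under which $b(x)^\intercal H_z^-b(z)$ is the same for every generalized inverse $H_z^-$ [7].

Some condition on $g$ is needed. Let $\mathcal X=\{1,2\}$, $g(x,\eta)=\eta_x$, and $\psi(\theta)=(\theta_1,\theta_1+\theta_2)$. Let $l'$ return the base point, and let $\mu_i$ and $p_i$ be unit masses at $1$ and $(1,1)$. Then $G_z=H_z=\operatorname{diag}(1,0)$, and both naturalized steps equal $[1,0]^\intercal$. This step increases $f(2,\cdot)$ by $1$ but leaves $g(2,\cdot)$ unchanged.

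## 5 Discussion and Conclusion

Our proof and the proof in [1, Appendix A] both begin with the chain rule, which gives $G_z=J^\intercal H_zJ$ for the Jacobian $J$ of $\psi$. The original proof then evaluates $G_z^+$. It applies Sylvester's rank inequality, twice invokes the theorem that $(AB)^+=B^+A^+$ under suitable rank conditions, and cancels the resulting one-sided inverses. We never evaluate $G_z^+$, so none of these steps is needed. They are replaced by factoring $J^\intercal$ out of one equation and applying (2).

Compared with the argument of [6], ours needs no Riemannian gradient, projection lemma, or comparison of tangent spaces. It also needs no inner product on the space of functions, and Theorem 1 does not in general supply one. For example, if $\mathcal X=\{1,2\}$, $g(x,\eta)=\eta_x$, and $p_i$ places mass $2/3$ on $(1,2)$ and $1/3$ on $(2,1)$, then

$$H_z=\begin{bmatrix}0&2/3\\1/3&0\end{bmatrix}.$$

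This matrix is invertible, so Theorem 1 applies. It is not the Gram matrix of any inner product, so the projection lemma of [6] does not.

In summary, naturalized rules are first-order covariant because a direction solves the linear system for $f$ exactly when its image under $J$ solves the linear system for $g$. Which solution the pseudoinverse selects plays no role.

## A Proof of Theorem 1

Fix $f$, a congruent $g\in\mathcal G$, and $i,\theta_0,\omega$. Use the abbreviations (3), and let $J$ be the Jacobian of $\psi$ at $\beta_i$. Since $J$ has rank $m$, it is surjective and $J^\intercal$ is injective. By Definition 3, $f$ and $g$ have the same measures $p_i$ and the same measure $\mu:=\mu_i(f,\theta_0,\omega,\cdot)$.

The chain rule gives $a(x)=J^\intercal b(x)$, and integrating $a(x)a(y)^\intercal=J^\intercal b(x)b(y)^\intercal J$ against $p_i$ gives $G_z=J^\intercal H_zJ$. Hence

$$G_zv=a(z)\iff J^\intercal\big(H_zJv-b(z)\big)=0\iff H_zJv=b(z).\tag{4}$$

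For $z$ in the support of $\mu$, the last equation says that $Jv=H_z^{-1}b(z)$, and this has a solution because $J$ is surjective. By (2), $v=G_z^+a(z)$ solves the first equation, and so it solves the last:

$$J\,G_z^+a(z)=H_z^{-1}b(z)=H_z^+b(z).$$

Multiplying on the left by $b(x)^\intercal$ and integrating over $z$ gives

$$a(x)^\intercal\int_{\mathcal X}G_z^+a(z)\,\mu(dz)=b(x)^\intercal\int_{\mathcal X}H_z^+b(z)\,\mu(dz).$$

Adding this to equation (1) for $l'$ yields equation (1) for $\tilde l$. □

## B Proof of Theorem 2

The derivation of (4) did not use the rank of $H_z$. Fix $z$ in the support of $\mu$. By condition **1)** and the surjectivity of $J$, the equations in (4) have a solution. Thus both $G_zv=a(z)$ and $H_zw=b(z)$ are solvable, and by (2) their solutions include $G_z^+a(z)$ and $H_z^+b(z)$, respectively.

Let $v_z$ and $w_z$ be any solutions of these two systems. By (4), $H_z(Jv_z-w_z)=0$. Condition **2)**, applied to each column, then gives

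$$a(x)^\intercal v_z=b(x)^\intercal Jv_z=b(x)^\intercal w_z\qquad\text{for all }x\in\mathcal X.$$

Integrating against $\mu$ and adding equation (1) for $l'$ yields equation (1) for the rule with integrands $v_z$ and $w_z$. □
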